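# WHEN STEP SIZES CAN STEER AFFINE SCALING TO A STRICTLY FEASIBLE SOLUTION OR A FARKAS CERTIFICATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei's affine scaling method for $Ax=b$, $x\ge0$, where $A$ is $m\times n$ with rank $m$ and no zero column, leaves its step sizes open. We determine what the best choice achieves from a generic and sufficiently distant starting point, without assuming nondegeneracy. If a strictly feasible solution exists, $n-m+1$ steps suffice to find one. If the feasible set is also bounded, fewer never suffice, and every strictly feasible solution is the exact output of some choice. For infeasible systems we give a necessary and sufficient condition for the method's sign test to be able to produce a Farkas certificate, again within $n-m+1$ steps. We also treat other starting points when the columns generate a pointed cone, and show that steps close to the boundary can be indispensable. The step sizes are shown to exist; no efficient rule for choosing them is claimed.

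## §1. Introduction

Let $A$ be a real $m\times n$ matrix of rank $m$ with nonzero columns $a_1,\dots,a_n$, and let $b\in R^m$. We study the system

$$Ax=b,\quad x\ge0. \tag{1.1}$$

A solution with $x>0$ is *strictly feasible*. A vector $y$ with $A^Ty\le0$ and $b^Ty>0$ is a *Farkas certificate*, and proves that (1.1) has no solution.

Wei [13] gave a method for (1.1) that starts at any positive vector and moves along Dikin's affine scaling direction [4]. One stopping test returns a strictly feasible solution. The other, a sign test, returns a Farkas certificate. The step sizes in $(0,1)$ are only required to keep the iterates positive. This raises a question. Can they be chosen so that the appropriate test succeeds, and what is the least number of steps?

Earlier work on affine scaling step sizes is mainly about limits. Moving a fixed fraction, at most $2/3$, of the way to the boundary gives convergence to an optimum [12], while the fraction $0.999$ can fail [7]. Variable fractions give superlinear convergence [11]. Infeasible starting points are analysed under nondegeneracy in [9]. Exact answers are usually obtained from interior point methods by adding a projection [14] or a homogeneous embedding [15], with iteration bounds that depend on the data. For primal-dual methods confined to a wide neighbourhood of the central path, even the best step sizes can need exponentially many iterations [1]. Finally, Theorem 3.2 of [13] asserts that the sign test succeeds on every infeasible system. We shall see that this is false.

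We show that, from a generic and sufficiently distant starting point, suitable step sizes finish a strictly feasible problem in at most $n-m+1$ steps. For bounded feasible sets this number is exactly the minimum, and the output can be prescribed. From the same starting points, an infeasible problem can be finished in at most $n-m+1$ steps whenever it can be finished at all, and we determine when that is. We know of no earlier bound in terms of the dimensions alone for the unmodified method. Our step sizes are derived from the point to be reached, so the bound is comparable to a bound on the diameter of a polytope, and is not a running time.

Two ideas are borrowed. Extending the affine scaling field to the boundary, and studying nearby interior orbits through this extension, is due to Megiddo and Shub [8]. The parameters of a numerical iteration were treated as controls by Helmke and Fuhrmann [6], for the inverse power method.

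Section 2 recalls the algorithm and examines its sign test. Section 3 proves the results for distant starting points. Section 4 treats other starting points and shorter steps.

## §2. Algorithm and Sign Test

Products, quotients and powers of vectors are taken componentwise, and norms are Euclidean. Put $d=n-m$ and $D=\mathrm{diag}(x)$. We call $x\in R^n$ *spanning* if the columns with $x_i\ne0$ span $R^m$, that is, if $AD^2A^T$ is nonsingular. For such $x$ define

$$y(x)=(AD^2A^T)^{-1}(b-Ax),\quad p(x)=DA^Ty(x),\quad R(x)=D^2A^T(AD^2A^T)^{-1}, \tag{2.1}$$

$$T_\alpha(x)=x+\alpha Dp(x)=x+\alpha R(x)(b-Ax). \tag{2.2}$$

For $x>0$, the vector $R(x)w$ is the solution of $Av=w$ with least $\|D^{-1}v\|$.

**Algorithm A** (Wei [13]). Choose $x^{(0)}>0$ and repeat the following for $k=0,1,\dots$.

(1) Compute $y=y(x^{(k)})$ and $p=p(x^{(k)})$.

(2) *Sign test.* If $p\le0$ and $b^Ty>0$, stop with the Farkas certificate $y$.

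(3) If $\min_ip_i>-1$, put $\alpha_k=1$ and stop with the strictly feasible solution $x^{(k+1)}=T_1(x^{(k)})$.

(4) Otherwise choose $\alpha_k\in(0,1)$ with $x^{(k+1)}=T_{\alpha_k}(x^{(k)})>0$.

A *run* is a sequence produced in this way. Its number of steps is the index of its last point. Dividing $x^{(0)}$ and $b$ by the same positive number rescales the runs and changes neither test.

Throughout, let $w=Ax^{(0)}-b$ and $t_k=\prod_{l<k}(1-\alpha_l)$. By (2.2),

$$Ax^{(k)}=b+t_kw,\qquad x^{(k+1)}=x^{(k)}-(t_k-t_{k+1})R(x^{(k)})w. \tag{2.3}$$

Writing $b=Ax+(b-Ax)$ gives

$$b^Ty=\sum_ip_i+\|p\|^2\ge\|p\|\,(\|p\|-\sqrt n). \tag{2.4}$$

Let $Z$ be the union of the supports of the nonnegative vectors in $\ker A$, and let $N$ be its complement. Put

$$C=\{Ax:x\ge0\},\qquad C_N=\{A_Nv:v\ge0\},\qquad L=\mathrm{range}(A_Z).$$

The condition $Z=\emptyset$ means that $C$ is pointed. For a feasible system it means that the feasible set is bounded. Some nonnegative kernel vector has support exactly $Z$. Consequently

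$$L=\{A_Zx_Z:x_Z>0\},\qquad A_Nx_N\notin L\ \text{ for } 0\ne x_N\ge0, \tag{2.5}$$

and any $y$ with $A^Ty\le0$ has $A_Z^Ty=0$.

**Lemma 2.1.** *If a run stops by the sign test, then $w\in C_N$.*

*Proof.* At the last point $A^Ty\le0$, so $A_Z^Ty=0$. Hence $t_kw=-AD^2A^Ty\in C_N$, and $t_k>0$. ∎

For example, if $A=I_2$, $b=(2,-1)^T$ and $x^{(0)}=(1,1)^T$, the system is infeasible but no run stops. This contradicts the necessity part of [13, Theorem 3.2]. The argument there transfers $A^Ty\le0$ from a limit to the iterates, which is not valid for components that vanish in the limit.

Suppose that (1.1) is infeasible, and put

$$t^*=\min\{t\ge0:b+tw\in C\}.$$

Since $b\notin C$ and $b+w$ is interior to $C$, we have $0<t^*<1$. The point $b+t^*w$ lies on the boundary of $C$, so there is $\zeta$ with

$$s=A^T\zeta\ge0,\quad s\ne0,\quad \zeta^T(b+t^*w)=0. \tag{2.6}$$

The next lemma finds points that pass the sign test. They lie on a path of Carroll's inverse barrier [3].

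**Lemma 2.2.** *Let (1.1) be infeasible and $w=A_Nv$ with $v>0$. For every $t>t^*$ close enough to $t^*$, there is $x^*>0$ with $Ax^*=b+tw$ such that the sign test succeeds at every $x>0$ with $Ax=Ax^*$ and $x_N=x_N^*$. Moreover $\|x^*\|\le c\|b+tw\|$, where $c$ depends only on $A$.*

*Proof.* For $t^*<t<1$, the set $\{x_N\ge0:A_Nx_N\in b+tw+L\}$ contains a positive vector. By (2.5), its elements have norm at most $c_1\|b+tw\|$, with $c_1$ depending only on $A$. So $\sum_{i\in N}v_i/x_i$ has a positive minimizer $x_N^*$ on this set, and

$$v/(x_N^*)^2=A_N^T\hat y\quad\text{for some }\hat y\perp L.$$

To obtain $x_Z^*>0$ within the stated bound, take the least-norm solution of $A_Zx_Z=b+tw-A_Nx_N^*$ and add a suitable multiple of a fixed positive kernel vector of $A_Z$.

For $x$ as in the statement, $AD^2A^T\hat y=A_Nv=w$. Hence $y(x)=-t\hat y$, $p_Z=0$ and $p_N=-tv/x_N^*<0$. Take $i$ with $s_i>0$ in (2.6). Then $i\in N$ and $s_ix_i^*\le(t-t^*)\zeta^Tw$. Thus $\|p\|\to\infty$ as $t\downarrow t^*$, and (2.4) gives $b^Ty>0$. ∎

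## §3. Finite Termination from a Distant Point

We state the two main theorems first.

**Theorem 3.1.** *There is a nonzero polynomial $G$, depending only on $A$, such that every $u>0$ with $G(u)\ne0$ has a constant $\kappa=\kappa(A,u)$ with the following property. Let (1.1) have a strictly feasible solution, and let $x^{(0)}=Mu$ with $M>\kappa\|b\|$.*

(a) *Some run stops at a strictly feasible solution after at most $n-m+1$ steps.*

(b) *If the feasible set is bounded, every strictly feasible solution is the output of a run with exactly $n-m+1$ steps, and no run stops after fewer steps.*

**Theorem 3.2.** *The polynomial $G$ and the constants $\kappa$ can be chosen so that the following also holds. Let (1.1) be infeasible, and let $x^{(0)}=Mu$ with $u>0$, $G(u)\ne0$ and $M>\kappa\|b\|$. Then some run stops if and only if*

$$Au\in C_N, \tag{3.1}$$

*and in that case some run stops after at most $n-m+1$ steps. Condition (3.1) holds for all such $u$ if and only if $C$ is pointed. For every value of $n-m$ there are instances in which the bound is attained.*

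Some starting points must be excluded from Theorem 3.1(b), since two variables with equal columns and equal initial values remain equal. For $b=0$ the condition on $M$ is void, so part (a) applies to almost every starting point. In that case the step (2.2) is, up to a scalar factor, a step of the projective method of de Ghellinck and Vial [5].

The proofs use steps that go all the way to the boundary. The *boundary run* from $\bar x^{(0)}>0$ is defined as follows. While $\bar x^{(l)}$ is spanning and $\min_ip_i(\bar x^{(l)})<-1$, put

$$\bar\alpha_l=-1/\min_ip_i(\bar x^{(l)})\in(0,1),\qquad \bar x^{(l+1)}=T_{\bar\alpha_l}(\bar x^{(l)})\ge0.$$

A zero coordinate has $p_i=0$ and stays zero. Each step creates a new zero, so the boundary run ends.

An index $i$ in the support $S$ of a spanning point is *essential* if deleting $a_i$ from $A_S$ lowers the rank. Equivalently, every kernel vector of $A_S$ vanishes at $i$. A boundary run is *regular* if it has two properties:

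(R1) each step creates exactly one new zero;

(R2) if its last point is spanning, then $p_i>-1$ there for every inessential index $i$ of the support.

**Lemma 3.3.** *For every $A$ and $b$ there is a nonzero polynomial $g$ such that the boundary run from each $x>0$ with $g(x)\ne0$ is regular.*

*Proof.* Write $W=T_1(x)$. In this proof, essential indices refer to the full support. The line through $x$ and $W$ meets the hyperplane $H_i=\{x':x'_i=0\}$ at

$$E_i(x)=\frac{x_iW-W_ix}{x_i-W_i}.$$

Let $i$ be inessential. We claim that the rational function $W_i$ is nonzero, and that so is $f\circ E_i$ for every nonzero polynomial $f$ on $H_i$.

Take $\hat y$ with $a_j^T\hat y\ne0$ for all $j$, and put $c=1/(A^T\hat y)$. The signs of the components of $c$ do not matter. Let $x=\theta c+h$, where $h\in\ker A$ and $\theta\to\infty$. Then $R(x)=R(x/\theta)\to R(c)$. Since $(I-R(x)A)D^2A^T=0$,

$$W=R(x)b+(I-R(x)A)\Big(x-\frac{x^2}{\theta c}\Big)\longrightarrow R(c)b-h.$$

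By the choice of $h$, this limit can be any solution $z$ of $Az=b$. Then $E_i(x)\to z-(z_i/c_i)c$.

Given $x'\in H_i$ with $Ax'=b+Ac$, choose $z=x'-c$. We obtain $W_i\to-c_i\ne0$ and $E_i(x)\to x'$. The map $\hat y\mapsto Ac$ has the nonsingular Jacobian $-A\,\mathrm{diag}(c)^2A^T$, so its image is open. Also $A(H_i)=R^m$, because $i$ is inessential. The limits $x'$ therefore fill a nonempty open subset of $H_i$, and the claim follows.

Now use induction on $n\ge m$. For inessential $i$, let $g_i$ be the polynomial for the system with column $i$ deleted, and put $f_i=g_i\prod_{j\ne i}x_j$. There are no such indices when $n=m$. For essential $i$, the equation $AW=b$ forces $W_i$ to be a constant $z_i$. Let $g$ be the product of

- the numerators of $W_i$ and $f_i\circ E_i$, for inessential $i$;
- the forms $z_ix_j-z_jx_i$, for distinct essential $i,j$ with $z_i\ne0$.

Let $x>0$ and $g(x)\ne0$, and recall that $W_i=x_i(1+p_i)$. If $\min p_i\ge-1$, the factors $W_i$ give (R2). Otherwise a step is taken. If it annihilates an inessential coordinate $i$, then $f_i(E_i(x))\ne0$. So no other coordinate vanishes, and the rest of the run is regular by induction. If it annihilates only essential coordinates, these have the same negative value of $z_i/x_i$, so there is just one. The new point is then not spanning, and the run ends. ∎

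The next lemma shows that each step of a regular boundary run can be used to set one coordinate, which later steps hardly change.

**Lemma 3.4.** *Let $\bar x^{(0)},\dots,\bar x^{(k)}$ be a regular boundary run for the right-hand side $\bar b$, and let $J$ be the zero set of $\bar x^{(k)}$. For a right-hand side $b$, put $x^{(0)}=\bar x^{(0)}$ and $x^{(l+1)}=T_{\alpha_l}(x^{(l)})$.*

(a) *For $(b,\xi)$ near $(\bar b,0)\in R^m\times R^J$, there are $\alpha_0,\dots,\alpha_{k-1}\in(0,1)$ with $x^{(k)}_J=\xi$.*

(b) *If $\bar x^{(k)}$ is spanning and $(b,\xi,\tau)$ is near $(\bar b,0,0)$, they can instead be chosen so that $x^{(k+1)}_J=\xi$, where $\alpha_k=1-\tau/t_k$.*

*In both cases, $\alpha_l\to\bar\alpha_l$ for $l<k$ as the parameters tend to their base values, and $\min_ip_i(x^{(l)})<-1$ for $l<k$. If $\xi>0$, then $x^{(0)},\dots,x^{(k)}$ are positive.*

*Proof.* Put $K=k$ in case (a) and $K=k+1$ in case (b). The points $\bar x^{(0)},\dots,\bar x^{(K-1)}$ are spanning, so all iterates are analytic in the step sizes and parameters near the base point. Let $j$ be the zero created by step $l$. Then

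$$x^{(K)}_j=x^{(l+1)}_j\prod_{q=l+1}^{K-1}\big(1+\alpha_qp_j(x^{(q)})\big). \tag{3.2}$$

At the base point the first factor is $0$ and all the others are $1$. Thus $x_j^{(K)}$ and $x_j^{(l+1)}$ have the same differential there. The latter does not depend on later step sizes, and its derivative in $\alpha_l$ is $\bar x_j^{(l)}p_j(\bar x^{(l)})<0$.

By (R1), the Jacobian of $x_J^{(K)}$ in $(\alpha_0,\dots,\alpha_{k-1})$ is therefore square, triangular and nonsingular. The implicit function theorem gives the step sizes. The inequalities for $p$, and the positivity of coordinates that are positive in the boundary run, persist by continuity. By (3.2), the remaining coordinates have the signs of the corresponding components of $\xi$. ∎

**Lemma 3.5.** *Let the boundary run from $u$ for the right-hand side $0$ be regular, with $k$ steps. Then $k\le d$, with equality if $Z=\emptyset$. Moreover, there is $\varepsilon>0$ with the following property. If*

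$$x^*>0,\quad \tau\ge0,\quad Ax^*=b+\tau(Au-b),\quad \max\{\|b\|,\|x^*\|,\tau\}<\varepsilon,$$

*then the steps of Lemma 3.4(b) with $\xi=x_J^*$ give*

$$\alpha_k\in(0,1],\quad x^{(k+1)}>0,\quad Ax^{(k+1)}=Ax^*,\quad x^{(k+1)}_N=x_N^*.$$

*Proof.* For the right-hand side $0$, the point $T_1(x)$ is a kernel vector supported within the support of $x$. So essential indices have $p_i=-1$, and the boundary run never annihilates them. By (R1), all its points are spanning, and $k\le d$.

Let $S$ be the support of $\bar x^{(k)}$ and $S'$ the set of its inessential indices. The kernel vector $T_1(\bar x^{(k)})$ is nonnegative, and it is positive on $S'$ by (R2). Hence $S'\subseteq Z$. If $Z=\emptyset$, then $A_S$ is a basis and $k=d$.

In Lemma 3.4(b) we have $t_{k+1}=\tau$, and $\alpha_k\in(0,1]$ for small $\tau\ge0$. By (2.3), $x^{(k+1)}-x^*\in\ker A$. This vector vanishes on $J$, hence also on $S\setminus S'$. So $x^{(k+1)}$ agrees with $x^*$ outside $S'$, and in particular on $N$. On $S'$ it is close to $T_1(\bar x^{(k)})$, and so is positive. ∎

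The last lemma gives the lower bound.

**Lemma 3.6.** *Let $Z=\emptyset$. For every $u>0$ outside a proper algebraic set depending only on $A$, there is $\varepsilon>0$ such that every run from $u$ with $\|b\|<\varepsilon$ has $t_k\ge\varepsilon$ at each of its points with $k\le d$.*

*Proof.* First fix an index set $S$ and vectors $z\in R^S$, $r\in R^m$. We show that only finitely many complex vectors $x$, indexed by $S$ and with nonzero components, satisfy

$$A_Sx=r,\qquad (z-x)/x^2\in A_S^T\,\mathbb C^m. \tag{3.3}$$

If the solutions were unbounded, a sequence of them would have $\|x\|\to\infty$ and $x/\|x\|\to h\ne0$, with $A_Sh=0$. Then

$$0=\|x\|\sum_{h_i\ne0}h_i\Big(\frac{z_i}{x_i^2}-\frac1{x_i}\Big)\longrightarrow-\#\{i:h_i\ne0\},$$

which is impossible. So the solutions form a bounded constructible subset of complex affine space, and such a set is finite.

Now take the right-hand side $0$. Among the spanning points $x\ge0$, define the semialgebraic sets

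$$X_0=\{x:T_1(x)=0\},\qquad X_{l+1}=\{x:T_\alpha(x)\in X_l\text{ for some }\alpha\in[0,1)\}.$$

Apply (3.3) to each possible support. It shows that $x\mapsto Ax$ has finite fibres on $X_0$. It also shows that $(x,\alpha)\mapsto(T_\alpha(x),\alpha)$ has finite fibres for $\alpha<1$, since $Ax=AT_\alpha(x)/(1-\alpha)$. Semialgebraic maps do not raise dimension, and they preserve it when their fibres are finite [2]. Hence

$$\dim X_l\le m+l.$$

So $X_0,\dots,X_{d-1}$ lie in a proper algebraic set. Take $u$ outside it, and such that $Au$ lies in no proper subspace spanned by columns of $A$.

Suppose that no $\varepsilon$ works. Then there is a sequence of runs with $b\to0$ and $t_k\to0$, for a fixed $k\le d$. We may assume that their first $k$ step sizes converge. Let $l<k$ be the first index whose limiting step size is $1$.

By induction on $q\le l$, the points $x^{(q)}$ converge to a nonnegative point whose image under $A$ is a positive multiple of $Au$. Indeed, such a point is spanning by the choice of $u$, so the next step is continuous there. The limit of $x^{(l+1)}$ is a nonnegative kernel vector, hence zero. Thus the limit of $x^{(l)}$ lies in $X_0$, and $u\in X_l$ with $l\le d-1$, a contradiction. ∎

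Choose $G$ so that $G(u)\ne0$ ensures three things: Lemma 3.5 applies to $u$; Lemma 3.6 applies if $Z=\emptyset$; and $Au$ lies in no proper subspace spanned by columns. By scaling, it is enough to prove the theorems for $x^{(0)}=u$ and all $b$ in a neighbourhood of $0$ that depends only on $A$ and $u$.

*Proof of Theorem 3.1.* A basic feasible solution has norm $O(\|b\|)$, and strictly feasible solutions lie arbitrarily close to it. So for small $b$, Lemma 3.5 applies with $\tau=0$ to some strictly feasible $x^*$.

The sign test cannot succeed on a feasible system. Test (3) fails at $x^{(0)},\dots,x^{(k-1)}$ by Lemma 3.4. It succeeds at $x^{(k)}$, because $\alpha_k=1$ and $x^{(k+1)}>0$. We have a run with $k+1\le d+1$ steps, which proves (a).

If $Z=\emptyset$, all feasible solutions have norm $O(\|b\|)$, so every strictly feasible $x^*$ may be used. In this case $k=d$ and $x^{(d+1)}=x^*$. A run that stops has $t=0$ at its last point, so it has at least $d+1$ steps by Lemma 3.6. ∎

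*Proof of Theorem 3.2.* By the choice of $G$, the vector $Au$ is not on the boundary of $C_N$. If (3.1) fails, then $w=Au-b\notin C_N$ for small $b$. Lemma 2.1 shows that no run stops.

If (3.1) holds, then $w$ is interior to $C_N$ for small $b$, so $w=A_Nv$ with $v>0$. Since

$$b+tw=A\big(tu+(1-t)A^T(AA^T)^{-1}b\big),$$

we have $t^*=O(\|b\|)$. Take $t\le2t^*$ and $x^*$ from Lemma 2.2. Both are $O(\|b\|)$, so Lemma 3.5 applies with $\tau=t$, and $\alpha_k<1$. Unless the run has stopped earlier, it reaches $x^{(k+1)}$, where the sign test succeeds.

If $Z=\emptyset$, then $C_N=C$ and (3.1) always holds. If $j\in Z$, then $0\ne a_j\in L$, so $a_j\notin C_N$ by (2.5). Hence (3.1) fails for all $u$ near the $j$th unit vector.

For sharpness, consider

$$x_1+\dots+x_{n-1}=-1,\qquad x_n=1,$$

and take $u$ with $G(u)\ne0$ and $(n-1)u_n<u_1+\dots+u_{n-1}$. With $\sigma=x_1+\dots+x_{n-1}$, formula (2.1) and the Cauchy–Schwarz inequality give

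$$b^Ty\le\frac{(n-1)(1+\sigma)}{\sigma^2}+\frac{1-x_n}{x_n^2}.$$

Start at $Mu$ and let $M\to\infty$. For $k\le d$ we have $t_k\ge\varepsilon$ by Lemma 3.6. So (2.3) gives, uniformly over runs,

$$t_kM\,b^Ty(x^{(k)})\le\frac{n-1}{u_1+\dots+u_{n-1}}-\frac1{u_n}+o(1)<0.$$

No run stops within $d$ steps. ∎

## §4. Other Starting Points and Shorter Steps

In this section $C$ is pointed. The necessary condition of Lemma 2.1 then says that $x^{(0)}\ge z$ for some solution $z$ of $Az=b$. Conditions of this kind are familiar from infeasible interior point methods [16]. We determine the matrices for which it is also sufficient, and then show that Theorem 3.2 needs steps close to the boundary.

**Theorem 4.1.** *Let $C$ be pointed. The following are equivalent.*

(i) *In each facet of $C$, the columns of $A$ that belong to it lie on $m-1$ rays.*

(ii) *For every $b\notin C$ and almost every $x^{(0)}>0$ with $Ax^{(0)}-b\in C$, some run stops.*

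*In particular, (ii) holds if every $m$ columns are linearly independent.*

**Theorem 4.2.** *For every $\lambda\in(0,1)$ there are an infeasible system with $m=3$, $n=4$ and $C$ pointed, and a nonempty open set of vectors $u>0$, with the following property. For each such $u$ and all large $M$, no run from $Mu$ stops if each of its steps goes at most the fraction $\lambda$ of the way to the boundary.*

Two known facts are used for Theorem 4.1.

- The matrices $R(x)$, $x>0$, are bounded by a constant depending only on $A$. This goes back to Dikin; see [10].
- Suppose that a standard-form linear program has full row rank, a nonconstant objective on its feasible set, and an optimal solution. Then affine scaling from a positive feasible point, with a fixed step fraction at most $2/3$, converges to an optimal solution [12].

*Proof of Theorem 4.1.* Assume (i), fix $b\notin C$, and take $g$ from Lemma 3.3. Discarding a null set, we may assume that $g(x^{(0)})\ne0$ and that $w\in C$ lies in no hyperplane spanned by columns. Then $w=Av$ with $v>0$. Also, there is $t'>t^*$ such that $b+tw$ lies in no such hyperplane for $t^*<t<t'$. We may ignore the sign test at intermediate points, since an earlier stop only helps.

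Consider the program

$$\min\{t:Ax-tw=b,\ x\ge0,\ t\ge0\},$$

started at $(x^{(0)},1)$. As observed in [13], its affine scaling direction is a positive multiple of $(-R(x)w,-1)$. By (2.3) and the second fact above, some run reaches $t_q<t'$. The number $g(x^{(q)})$ is a rational function of $\alpha_0,\dots,\alpha_{q-1}$, and it is nonzero when they all vanish. After a small change of these step sizes, we may assume that $g(x^{(q)})\ne0$.

The boundary run from $x^{(q)}$ is then regular. Its last point $\bar x$ is not spanning, for otherwise $T_1(\bar x)$ would be feasible. By (R1), the columns in its support $S$ have rank $m-1$. We have $A\bar x=b+\bar tw$ with $t^*\le\bar t<t'$, so $\bar t=t^*$.

Take $\zeta$ and $s$ from (2.6), and put $B=\{i:s_i=0\}$. Then $S\subseteq B$, and $A_S$ and $A_B$ have the same range. Thus $B$ is the set of columns in a facet. By Lemma 3.4(a), for small $\delta>0$ the run can be continued from $x^{(q)}$ to a point $x>0$ with

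$$x_i=\delta\sqrt{v_i/s_i}\quad(i\notin B),\qquad x_i=\delta\quad(i\in B\setminus S).$$

Moreover $x\to\bar x$ as $\delta\to0$.

Let $v'$ agree with $v$ outside $B$ and vanish on $B$. Then $v'=D^2A^T\zeta/\delta^2$, so

$$\hat v:=R(x)w=v'+R(x)A_Bv_B.$$

The vector $A_Bv_B$ lies in the range of $A_S$, and $x_S$ stays away from zero. The least-norm property of $R(x)$ therefore shows that $D^{-1}R(x)A_Bv_B$ is bounded. Hence $\hat v_i=v_i+O(\delta)$ for $i\notin B$, and so $A_B\hat v_B=A_Bv_B+O(\delta)$.

The $m-1$ rays in (i) give a basis of the range of $A_B$, in which $A_Bv_B$ has positive coordinates. The same is true of $A_B\hat v_B$ for small $\delta$. Since $\hat v/x^2$ lies in the row space of $A$, the components $\hat v_i$ belonging to one ray have a common sign. Thus $\hat v>0$.

Finally, $p(x)=-t\hat v/x$ with $t\to t^*>0$. So $p<0$ and $\|p\|\to\infty$. By (2.4), the sign test succeeds for small $\delta$, and (ii) holds.

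Conversely, suppose that (i) fails for a facet with column set $B$ and inner normal $\zeta$. Let $\Pi$ be the orthogonal projector onto the row space of $A_B$. It has rank $m-1$ and a positive diagonal.

If $\Pi$ were nonnegative, the Perron–Frobenius theorem would make each of its irreducible diagonal blocks positive and of rank one. Since $A_B=A_B\Pi$, the columns in $B$ would lie on $m-1$ rays. So some column of $\Pi$, say the $j$th, has a negative entry.

Consider the polyhedral cone

$$C'=\{Av:v\ge0,\ v_B\in\mathrm{range}(A_B^T)\}.$$

It does not contain $a_j$: a representing vector $v$ would vanish outside $B$, and $v_B$ would be the $j$th column of $\Pi$. Hence there is $\hat w\in\mathrm{int}\,C\setminus C'$. Let $\hat x$ be the indicator vector of $B$, and put $b=A\hat x-\hat w$. Then $\zeta^Tb=-\zeta^T\hat w<0$, so $b\notin C$.

Suppose that a sequence of starting points tending to $\hat x$ admits runs that stop, at points $x$ with $Ax=b+tw$. Here $w\to\hat w$, and $\zeta^TAx\ge0$ forces $t\to1$. By (2.3) and the boundedness of $R$, we get $x\to\hat x$. The vectors $v=R(x)w$ are bounded, and they are nonnegative by the sign test. They satisfy $Av=w$ and $v_B/x_B^2\in\mathrm{range}(A_B^T)$. A limit point shows that $\hat w\in C'$, a contradiction.

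So no run stops from any positive starting point near $\hat x$, although all these points have $w\in C$. Thus (ii) fails. ∎

*Proof of Theorem 4.2.* Put

$$\mu=1-\lambda,\quad \omega_0=\mu^2/324,\quad \gamma=\mu^3\omega_0^2/128,\quad \beta=5(4+1/\gamma)^2,$$

and consider the system

$$x_1+x_2=\beta,\qquad x_2+x_3=-1,\qquad x_4=\beta.$$

Write $w=w_2(\omega,1,\chi)^T$, $\sigma=x_2+x_3$ and $\rho=x_2/\sigma$. Let $u$ be near $(\omega_0,\omega_0,1-\omega_0,1)^T$ and let $M$ be large. Then $\omega_0<\omega<3\omega_0$ and $1/2<\chi<2$, and initially $\rho>\omega/8$ and $\sigma>\beta$.

By (2.3), every iterate satisfies

$$x_1=\beta+\omega(1+\sigma)-x_2,\qquad x_4=\beta+\chi(1+\sigma).$$

A step has the form $x^+=x-\Delta v$, $\sigma^+=\sigma-\Delta$, where $\Delta>0$ and $v=R(x)(\omega,1,\chi)^T$. Explicitly,

$$v_2=\frac{\omega x_1^{-2}+x_3^{-2}}{x_1^{-2}+x_2^{-2}+x_3^{-2}},\quad v_1=\omega-v_2,\quad v_3=1-v_2,\quad v_4=\chi. \tag{4.1}$$

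The sign test requires $v\ge0$. We show that it fails in both ranges of $\sigma$.

First let $\sigma>\gamma\beta$, and suppose that $v\ge0$. Write $v=D^2A^T\hat y$, so that $\hat y\ge0$ and $y=-(1+\sigma)\hat y$. We have $1=v_2+v_3\ge\hat y_2\sigma^2/2$ and $\hat y_3=\chi/x_4^2$. Since $\sigma>1$, we also have $x_4\le(4+1/\gamma)\sigma$. Therefore

$$\frac{b^Ty}{1+\sigma}=-\beta\hat y_1+\hat y_2-\beta\hat y_3\le\frac2{\sigma^2}-\frac5{2\sigma^2}<0.$$

To treat $\sigma\le\gamma\beta$, we follow $\rho$ along the run. The restriction on the steps gives $x^+\ge\mu x$, and hence $\rho^+\ge\mu\rho$. Moreover $\rho^+\ge\rho$ whenever $v_2\le\rho$.

If $\rho\le\omega/8$, then $x_1\ge\omega\sigma/2$ and $x_3\ge\sigma/2$. So (4.1) gives $v_2\le8\rho^2/\omega\le\rho$. It follows that $\rho\ge\mu\omega/8$ throughout the run. The first iterate with $\sigma\le\beta/2$ has $\sigma\ge\mu\beta/2$, and so it has $\rho^2\sigma>\gamma\beta$.

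From that iterate on, $x_1\ge\sigma$. Whenever $\rho\le1/6$, formula (4.1) now gives $v_2\le3\rho^2\le\rho/2$, and hence

$$x_2^+\ge x_2\Big(1-\frac{\Delta}{2\sigma}\Big)\ge x_2\sqrt{\sigma^+/\sigma}.$$

In such a step neither $\rho$ nor $\rho^2\sigma=x_2^2/\sigma$ decreases. Consequently $\rho$ exceeds $1/6$ before $\sigma$ reaches $\gamma\beta$, and afterwards $\rho\ge\mu/6$. At every iterate with $\sigma\le\gamma\beta$ we obtain

$$v_2\ge\frac1{2+\rho^{-2}}\ge\frac{\rho^2}3\ge\frac{\mu^2}{108}>\omega.$$

Thus $v_1<0$, and the sign test fails here too. ∎

For the system of Theorem 4.2, with generic $u$ and large $M$, Theorem 3.2 supplies a run that stops within two steps. Whether Algorithm A ever proves infeasibility can therefore depend on its step sizes alone.
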